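# The Value of Confidence Bands and Shape Information in Jointly Convex Stochastic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust optimization (DRO) over a set of densities lets a modeler use a confidence band or a known shape. We ask how much this information improves the decision. We consider costs that are jointly convex in the decision and in a random vector in $[0,1]^m$, and Lipschitz in the latter. The dimension $m$ and an upper bound on the density are fixed, and rates are stated up to logarithmic factors.

With $N$ samples and no limit on the number of decision variables, sample average approximation has worst-case regret $N^{-\min\{1,2/m\}}$, even for the uniform density. We construct an ambiguity set whose regret for log-concave densities is $N^{-\min\{1,\,6/(m+4),\,4/(m+1)\}}$, and we show that no method does better. For densities with convex level sets we obtain $N^{-\min\{1,\,5/(m+3),\,4/(m+1)\}}$, which is optimal for $m\le2$ and $m\ge7$.

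We also treat confidence bands for densities within a factor two of a unimodal one. Suppose that $m\ge3$, that the cost is also Lipschitz in its $n$ decision variables, and that the band has squared Hellinger width $\delta\in[1/N,1]$. For the least favorable such band, the minimax regret is $\min\{n,N\delta\}^{1-2/m}/N$.

## 1 Introduction

A *stochastic program* chooses a decision $x\in\mathcal X\subset\mathbb R^n$ before a random vector $\xi\in\mathbb R^m$ is observed. If $\xi$ has distribution $P^\star$ and density $p^\star$, the problem is
$$\min_{x\in\mathcal X}\ \{F(x):=\mathbb E_{p^\star}f(x,\xi)\}.\tag{1}$$
Let $x^\star$ be a solution. The out-of-sample quality of $x$ is measured by its *regret* $R(x):=F(x)-F(x^\star)$.

Usually $p^\star$ is known only through $N$ independent samples. *Sample average approximation* (SAA) replaces $P^\star$ by their empirical distribution $P_N$. *Distributionally robust optimization* builds an ambiguity set $\mathcal D$ from the samples and solves
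$$\min_{x\in\mathcal X}\ \sup_{Q\in\mathcal D}\ \mathbb E_Qf(x,\xi).\tag{2}$$

Chen, Lin and Xu [8] proposed to take for $\mathcal D$ the densities inside a confidence band. They used a unimodal band when $m=1$ and a kernel band in general. They proved that the optimal value converges, and they observed good out-of-sample performance with small samples. Their analysis leaves open the question that motivates the model: does information about a density give better decisions than the empirical distribution, and by how much?

In this paper we study that question for costs that are jointly convex in $(x,\xi)$ and Lipschitz in $\xi$, with a bounded density on $[0,1]^m$. This includes two-stage linear programs with random right-hand sides. We add constraints on the probabilities of simple polyhedra to the shape restriction or the band. The resulting ambiguity set does not depend on the cost, and its guarantee holds for all such programs at once.

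The table gives the exponent $\beta$ in the regret $N^{-\beta}$, up to logarithmic factors, for fixed $m$ and unrestricted $n$.

| | $m\le2$ | $3$ | $4$ | $5$ | $6$ | $m\ge7$ |
|---|---|---|---|---|---|---|
| SAA (exact) | $1$ | $2/3$ | $1/2$ | $2/5$ | $1/3$ | $2/m$ |
| DRO, unimodal density (guarantee) | $1$ | $5/6$ | $5/7$ | $5/8$ | $5/9$ | $4/(m+1)$ |
| DRO, log-concave density (minimax) | $1$ | $6/7$ | $3/4$ | $2/3$ | $4/7$ | $4/(m+1)$ |

Shape information therefore improves the worst-case regret by a power of $N$ exactly when $m\ge3$. For large $m$ it nearly doubles the exponent. For $m\ge7$, unimodality gives the same exponent as log-concavity. For unimodal densities with $3\le m\le6$, we only show that the optimal exponent lies between the last two rows.

We also determine the value of a band of squared Hellinger width $\delta$, for nearly unimodal densities and costs that are also Lipschitz in $x$. For $m\ge3$, the band replaces $n$ by $\min\{n,N\delta\}$ in the worst-case regret $n^{1-2/m}/N$. In this worst-case sense, density information helps when the sample is small relative to the size of the program.

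The closest analytic work is that of Delalande and Mérigot [11] and Letrouit and Mérigot [17, Theorem 2.1]. They bound the variance of a difference of optimal transport potentials by a convexity gap. Our Lemma 1(a) is a midpoint form of their inequality, and the use of the Prékopa–Leindler inequality for this purpose appears in [10]. The closest statistical work is that of Kim and Samworth [14] and Kur, Dagan and Rakhlin [16], who give the squared Hellinger rate $N^{-2/(m+1)}$ for log-concave densities when $m\ge2$. Combining these two lines of work yields regret $N^{-2/(m+1)}$, which is worse than SAA. Our improvement comes from applying the variance inequality at every scale, on cells adapted to both the cost and the level sets of the densities.

Section 2 gives the assumptions and the rate of SAA. Section 3 defines the ambiguity sets and states the main theorems. Section 4 develops the multiscale bound, and Section 5 constructs the worst-case examples. The upper bounds are completed in the Appendix.

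### 1.1 Literature review

Four groups of results are relevant.

- **Ambiguity sets.** Sets defined by goodness-of-fit tests are studied in [3], and Wasserstein balls in [20]. Our sets are of the first kind. In one dimension, Hengartner and Stark [13] and Walther et al. [25] combine a shape restriction with bounds on the probabilities of intervals. We use the same idea with polyhedra.
- **General bounds for SAA.** For costs that are Lipschitz in $x$, the classical bound is of order $\sqrt{n/N}$ [23], and it improves to $N^{-1/2}+n/N$ under convexity [7]. For costs that are convex and Lipschitz in $\xi$, Bronshtein's entropy estimate [5] gives $N^{-\min\{1/2,2/m\}}$. We omit logarithms here. Local minimax risk in linear stochastic optimization is studied in [26].
- **Fast rates.** Regret of order $1/N$ is known for the newsvendor under conditions on the demand distribution [9, 18]. Stability theory for recourse models uses growth conditions whose constants depend on the program [22]. We assume no growth condition and no uniqueness of $x^\star$.
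- **Estimation in weak metrics.** Niles-Weed and Berthet [21] show by a multiscale argument that smoothness improves estimation in Wasserstein distance. Here neither the cost nor the density need be smooth. We replace wavelets by Macbeath regions, a tool from convex geometry [1, 2, 12].

### 1.2 Notation and terminology

Let $\Xi=[0,1]^m$. All distributions are supported on $\Xi$, and densities vanish outside it. A density $p$ is *unimodal* if $\{p>t\}$ is convex for every $t\ge0$. We write $|K|$ for volume, $\mathbb E_K$ and $\operatorname{Var}_K$ for moments under the uniform distribution on $K$, and $\operatorname{osc}_K g=\sup_Kg-\inf_Kg$. A *box* is a closed parallelepiped of positive volume and any orientation.

Throughout, $N\ge2$, $\alpha\in(0,1)$ is a significance level, and $U\ge2$ bounds the density. Positive constants $c,C$ depend only on $m$ and $U$. We set
$$\lambda=\log(eN/\alpha),\qquad \gamma=\max\{0,1-2/m\},$$
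and write $A\lesssim B$ for $A\le C\lambda^CB$.

By John's theorem, a bounded convex set $K$ of positive volume lies between two concentric homothetic boxes $K^-\subset K\subset K^+$ whose ratio is at most $C$. Hence
$$\sup_{K^+}A^2\le C\,\mathbb E_KA^2\quad\text{for every affine function }A.\tag{3}$$

## 2 Data-Driven Optimization with Polyhedral Tests

We call a program *admissible* if it satisfies A1 and A2 below. Condition A3 is used only where it is mentioned.

**Assumption 1 (On the program).**

- **A1.** $\mathcal X\subset\mathbb R^n$ is compact and convex, and $f$ is continuous and jointly convex on $\mathcal X\times\Xi$.
- **A2.** $|f(x,\xi)-f(x,\xi')|\le\|\xi-\xi'\|$ for all $x,\xi,\xi'$, where $\|\cdot\|$ is the Euclidean norm.
- **A3.** In some norm on $\mathbb R^n$, each $f(\cdot,\xi)$ is 1-Lipschitz and $\mathcal X$ has diameter at most $\Lambda$, where $\Lambda\ge2$.

A different Lipschitz constant in A2 only rescales the regret. After scaling, every finite recourse cost
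$$f(x,\xi)=c_0^\top x+\min_y\{d^\top y:\ Wy\ge h+H\xi-Tx\}$$
is admissible, and so is the newsvendor cost of [8]. The portfolio cost of [8] contains products of $x$ and $\xi$ and is not covered.

We use three classes of densities, all bounded by $U$:
$$\mathcal P_{LC}\subset\mathcal P_{UM}\subset\mathcal P.$$
The first consists of the log-concave densities and the second of the unimodal ones. The third consists of the *nearly unimodal* densities, meaning that $\pi/2\le p\le2\pi$ for some unimodal density $\pi$. It includes every density with values in $[1/2,2]$ on $\Xi$.

Let $\mathcal S$ be the family of intersections of at most $2m+2$ open or closed half-spaces. Define
$$\mathcal D^0=\Big\{Q:\ \big|\sqrt{Q(S)}-\sqrt{P_N(S)}\big|\le\sqrt\kappa\ \text{ for all }S\in\mathcal S\Big\},\tag{4}$$
where
$$\kappa=\frac4N\Big[2(m+1)^2\log(2N+1)+\log\frac8\alpha\Big].$$

**Proposition 1.** *The event $\mathcal E=\{P^\star\in\mathcal D^0\}$ has probability at least $1-\alpha$. On $\mathcal E$, every $Q\in\mathcal D^0$ satisfies*
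$$\big(\sqrt{Q(S)}-\sqrt{P^\star(S)}\big)^2\le4\kappa\lesssim1/N\quad\text{for all }S\in\mathcal S.\tag{5}$$

*Proof.* By Sauer's lemma, $\mathcal S$ cuts at most $M=(2N+1)^{2(m+1)^2}$ subsets out of $2N$ points. The relative Vapnik–Chervonenkis inequalities [4, Theorem 5.1] state that each of
$$\sup_S\frac{P^\star(S)-P_N(S)}{\sqrt{P^\star(S)}},\qquad \sup_S\frac{P_N(S)-P^\star(S)}{\sqrt{P_N(S)}}$$
is at most $2\sqrt{\log(8M/\alpha)/N}=\sqrt\kappa$ with probability at least $1-\alpha/2$. Together these bounds imply $\mathcal E$. The triangle inequality gives (5). ∎

SAA is the case $\mathcal D=\{P_N\}$ of (2). Its rate is our benchmark.

**Theorem 1.** *Let $p^\star\in\mathcal P$.*

*(a) On $\mathcal E$, every SAA solution $\hat x$ of every admissible program satisfies $R(\hat x)\lesssim N^{-\min\{1,2/m\}}$.*

*(b) Fix a program satisfying A1–A3. With probability at least $1-2\alpha$, every SAA solution satisfies $R(\hat x)\lesssim n^\gamma/N$, with $\lambda+\log\Lambda$ in place of $\lambda$.*

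*(c) For all $n$ and $N$, there is a program with $n$ variables satisfying A1–A3, with $\Lambda=2$, that has the following property. If $p^\star$ equals a constant not smaller than one on $[1/4,3/4]^m$, then SAA has expected regret at least $c\min\{n,N\}^\gamma/N$.*

*Proof.* See the Appendix for (a) and (b), and Section 5.1 for (c). ∎

## 3 Data-Driven Ambiguity Sets

We intersect $\mathcal D^0$ with a shape class or with a band. Whenever the resulting set contains $p^\star$, the optimal value of (2) is an upper bound on the true cost of its solution, as in [8]. The theorems below concern the regret of that solution.

### 3.1 Shape-restricted ambiguity sets

For $\mathcal C\in\{\mathcal P_{LC},\mathcal P_{UM}\}$, let
$$\mathcal D^{SR}=\mathcal C\cap\mathcal D^0.$$
This set requires no mode, bandwidth or smoothness constant. Put
$$\beta_{LC}=\min\Big\{1,\frac6{m+4},\frac4{m+1}\Big\},\qquad \beta_{UM}=\min\Big\{1,\frac5{m+3},\frac4{m+1}\Big\}.$$

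**Theorem 2.** *Let $p^\star\in\mathcal C$. On $\mathcal E$, the following holds simultaneously for every $n$, every admissible program, and every solution $\hat x$ of (2) with $\mathcal D=\mathcal D^{SR}$.*

*(a) If $\mathcal C=\mathcal P_{LC}$, then $R(\hat x)\lesssim N^{-\beta_{LC}}$.*

*(b) If $\mathcal C=\mathcal P_{UM}$, then $R(\hat x)\lesssim N^{-\beta_{UM}}$.*

*Proof.* See the Appendix. ∎

By A2, any solution of (2) with a nonempty ambiguity set has regret at most $2\sqrt m$. Taking $\alpha=1/N$, and using SAA if the set is empty, gives the same bounds in expectation.

In the next theorem, a *rule* is any measurable, possibly randomized, map from samples to decisions. It may depend on the program.

**Theorem 3.** *Suppose that $U$ exceeds a constant depending only on $m$. For every $N$ there is an admissible program for which every rule $\hat x$ satisfies*
$$\sup_{p^\star\in\mathcal P_{LC}}\mathbb E\,R(\hat x)\ge cN^{-\beta_{LC}}.$$
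*For every $n\le N^{m/(m+4)}$, there is also a program with $n$ variables satisfying A1–A3, with $\Lambda=2$, for which this supremum is at least $cn^\gamma/N$.*

*Proof.* See Section 5. ∎

Thus Theorem 2(a) is optimal up to logarithms in every dimension. Since $\mathcal P_{LC}\subset\mathcal P_{UM}$, so is Theorem 2(b) for $m\le2$ and $m\ge7$. The second statement shows that shape information cannot improve the worst-case rate of SAA by a power of $N$ when $n\le N^{m/(m+4)}$ and $\Lambda$ is fixed.

### 3.2 Ambiguity sets from confidence bands

A pair of functions $0\le l\le u$ is a band of *width* at most $\delta$ if
$$\int_\Xi(\sqrt u-\sqrt l)^2\le\delta.$$
The band may be computed from the same sample as $P_N$. Define the convex ambiguity set
$$\mathcal D^{CB}=\{q\in\mathcal D^0:\ q\text{ is a density and }l\le q\le u\}.$$

**Theorem 4.** *Let $1/N\le\delta\le1$.*

*(a) Let $p^\star\in\mathcal P$. Suppose that $\mathcal E$ occurs and that the band contains $p^\star$ and has width at most $\delta$. For every admissible program, every solution of (2) with $\mathcal D=\mathcal D^{CB}$ satisfies*
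$$R(\hat x)\lesssim(N\delta)^\gamma/N.$$

*(b) For every $n$, there are a nonrandom band of width at most $\delta$ and a program with $n$ variables satisfying A1–A3, with $\Lambda=2$, such that every rule satisfies*
$$\sup_{p^\star\in\mathcal P,\ l\le p^\star\le u}\mathbb E\,R(\hat x)\ge c\min\{n,N\delta\}^\gamma/N.$$

*Proof.* See the Appendix for (a) and Section 5.1 for (b). ∎

Under A1–A3, the bound in (b) is attained up to logarithms by SAA when $n\le N\delta$, and by DRO over $\mathcal D^{CB}$ otherwise.

For example, the kernel band of [8] for a $\rho$-Hölder density has half-width $w$ of order $(\lambda/N)^{\rho/(2\rho+m)}$. Since $(\sqrt u-\sqrt l)^2\le u-l$, its width is at most $2w$. If $p^\star\in\mathcal P$ and $m\ge3$, Theorem 4 gives regret $\lesssim N^{-2/m}w^{1-2/m}$. This is smaller by a power of $N$ than both the SAA rate and the bound of order $w$ that follows from the argument in [8].

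## 4 A Multiscale Method for Bounding the Regret

Fix an admissible program, a density $p=p^\star\in\mathcal P$ with its unimodal comparison density $\pi\le2U$, and a point $x\in\mathcal X$. Write
$$g_0=f(x^\star,\cdot),\quad g_1=f(x,\cdot),\quad D=g_1-g_0,\quad J=\frac{g_0+g_1}2-f\Big(\frac{x+x^\star}2,\cdot\Big)\ge0.$$
With $R=R(x)$, we have $\mathbb E_pD=R$. Optimality of $x^\star$ gives $\mathbb E_pJ\le R/2$.

### 4.1 Variance inequalities

**Lemma 1.** *Let $K\subset\Xi$ be convex with $|K|>0$, and let $a,b>0$.*

*(a) If $\operatorname{osc}_K(g_i-A)\le b$ for $i=0,1$ and a common affine function $A$, then $\operatorname{Var}_KD\le200\,b\,\mathbb E_KJ$.*

*(b) If each $g_i$ is within $a$ of an affine function $A_i$ on $K$, then $\min_{A\ \mathrm{affine}}\mathbb E_K(D-A)^2\le Ca\,\mathbb E_KJ$.*

*(c) $\operatorname{Var}_pD\le CR$.*

*Proof.* (a) The function $g=f((x+x^\star)/2,\cdot)$ satisfies
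$$g\big((\xi+\xi')/2\big)\le\big(g_0(\xi)+g_1(\xi')\big)/2.$$
Subtract $A$ from all three functions. Add constants to $g_0$ and $g_1$, add their average to $g$, and rescale. We may then assume that $b=1$ and $0\le g_0,g_1\le1$ on $K$. Replacing $g$ by $\max\{g,0\}$ preserves the displayed inequality and decreases $J$. So we may also assume that $0\le J\le1$.

Let $\nu$ be the distribution on $K$ with density proportional to $e^{-(g_0+g_1)/2}$. This density is within a factor $e$ of the uniform one. The Prékopa–Leindler inequality gives $(\int_Ke^{-g})^2\ge\int_Ke^{-g_0}\int_Ke^{-g_1}$. If $D'$ is an independent copy of $D$ under $\nu$, this reads
$$(\mathbb E_\nu e^J)^2\ge\mathbb E_\nu e^{D/2}\,\mathbb E_\nu e^{-D/2}=\mathbb E\cosh\frac{D-D'}2\ge1+\frac14\operatorname{Var}_\nu D.$$
The left side is at most $1+(e^2-1)\mathbb E_\nu J$. Returning to the uniform distribution gives the constant $4e^2(e^2-1)<200$.

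(b) Let $s^2=\operatorname{Var}_KD$. We have $|D-(A_1-A_0)|\le2a$, so (3) gives $\operatorname{osc}_K(A_1-A_0)\le C(a+s)$. Part (a) with $A=A_0$ yields
$$s^2\le C(a+s)\,\mathbb E_KJ.$$
The minimum in the statement is at most $\min\{s^2,4a^2\}$. If $s\le a$, then $s^2\le Ca\,\mathbb E_KJ$. If $s>a$, then $s\le C\,\mathbb E_KJ$, and so $a^2\le Ca\,\mathbb E_KJ$.

(c) Let $(\xi,\tau)$ and $(\xi',\tau')$ be independent and uniform on $\{(\xi,t):0<t<\pi(\xi)\}$. Given $\tau=t$, the point $\xi$ is uniform on the convex set $K_t=\{\pi>t\}$. The law of $\xi'$ restricted to $\{\tau'>t\}$ has density $(\pi-t)_+\le2U\mathbf 1_{K_t}$. Since $|K_t|\le1$, part (a) gives
$$\mathbb E\big[(D(\xi)-D(\xi'))^2\mathbf 1_{\tau'>\tau}\mid\tau=t\big]\le(2+4U)\operatorname{Var}_{K_t}D\le C\,\mathbb E_{K_t}J.$$
Averaging over $t$ and using symmetry, we obtain $\operatorname{Var}_\pi D\le C\,\mathbb E_\pi J$. Finally, $\operatorname{Var}_pD\le2\operatorname{Var}_\pi D$ and $\mathbb E_\pi J\le R$. ∎

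### 4.2 Covers adapted to a convex function

For a box $B$ with center $z$, define
$$\omega_B(g)=\sum_{\zeta\text{ vertex of }B}\big(g(\zeta)-g(z)\big).$$
This functional is linear in $g$, vanishes on affine functions, and is nonnegative on convex functions. If $g$ is convex and $A$ is a supporting affine function at $z$, then $g-A$ attains its maximum over $B$ at a vertex. Hence
$$0\le g-A\le\omega_B(g)\quad\text{on }B.\tag{6}$$

The next lemma is a functional form of the Macbeath cover. Its counting argument uses the logarithmic Laplace transform, in the manner of Klartag [15]. The factor $\sqrt w$ in (iii) is what lets us exploit shape.

**Lemma 2.** *Let $v:\mathbb R^m\to\mathbb R$ be convex and $L$-Lipschitz, with $L\ge1$. For $0<a\le1$ there are finite families $\mathcal B_a$ of boxes in $[-1,2]^m$, each covering $\Xi$, with the following properties.*

*(i) $\omega_B(v)\le Ca$ for every $B\in\mathcal B_a$.*

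*(ii) Each $B\in\mathcal B_a$ meets at most $C$ members of $\mathcal B_a$ and, if $2a\le1$, at most $C$ members of $\mathcal B_{2a}$.*

*(iii) A subfamily of $\mathcal B_a$ whose union has volume at most $w$ has at most $C\sqrt w\,(L/a)^{m/2}$ members.*

*Proof.* Put $\psi=v+\|\cdot\|^2$ and
$$M_a(z)=\{h:\ \psi(z+h)+\psi(z-h)-2\psi(z)\le a\}.$$
This is a symmetric convex body. It lies in the unit ball, contains a ball of radius $ca/L$, and satisfies $M_a(z)\subset M_{2a}(z)\subset2M_a(z)$. Let $\|\cdot\|_z$ be the norm with unit ball $M_a(z)$.

After subtracting a supporting affine function at $z$, we have $0\le\psi\le a$ on $z+M_a(z)$. If $\|z'-z\|_z\le1/2$, it follows that $\frac12M_a(z)\subset M_{2a}(z')$, and hence $\|\cdot\|_{z'}\le4\|\cdot\|_z$. Exchanging the roles of the two points gives
$$\tfrac14\|\cdot\|_z\le\|\cdot\|_{z'}\le4\|\cdot\|_z\quad\text{if }\|z'-z\|_z\le\tfrac18.\tag{7}$$

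Let $\varepsilon=1/(136m)$. Choose a maximal family of points $z_i\in\Xi$ whose *cores* $z_i+\varepsilon M_a(z_i)$ are disjoint. For $z\in\Xi$, the set $z+\varepsilon M_a(z)$ meets some core. Applying (7) twice gives $\|z-z_i\|_{z_i}\le17\varepsilon$ for that $i$. By Auerbach's lemma there are boxes $B_i$ centered at $z_i$ with
$$z_i+17\varepsilon M_a(z_i)\subset B_i\subset z_i+\tfrac18M_a(z_i).$$
They cover $\Xi$ and satisfy (i).

Suppose that a box at scale $a$ or $2a$ meets $B_i$. By (7), its norm is within a factor $32$ of $\|\cdot\|_{z_i}$. Its core therefore lies in $z_i+CM_a(z_i)$ and has volume at least $c|M_a(z_i)|$. Cores at one scale are disjoint, which proves (ii).

For (iii), let $E$ be the union of the subfamily. By (7), the integral of $1/|M_a(z)|$ over each core is at least $c$. It suffices to bound the integral of this function over $E$.

For $\theta\in\mathbb R^m$, consider the density proportional to $\exp(\theta^\top\xi-\psi(\xi)/a)$. Let $z(\theta)$ be its mean and $\Sigma$ its covariance. This exponential family has full support and an everywhere finite Laplace transform. Thus $\theta\mapsto z(\theta)$ is a diffeomorphism of $\mathbb R^m$ with derivative $\Sigma$ [6, Theorem 3.6]. Integration by parts gives $a\theta=\mathbb E\nabla v+2z(\theta)$. Therefore $\|\theta\|\le CL/a$ whenever $z(\theta)\in E$.

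A log-concave density with mean zero and identity covariance lies between $1/C$ and $C$ on the ball of radius $c$ [19, Theorem 5.14]. Consequently, the second difference of $\psi$ at $z=z(\theta)$ is at most $Ca$ whenever $\|\Sigma^{-1/2}h\|\le c$. By convexity in $h$, we get $|M_a(z)|\ge c\sqrt{\det\Sigma}$. The Cauchy–Schwarz inequality and the substitution $dz=\det\Sigma\,d\theta$ now give
$$\int_E\frac{dz}{|M_a(z)|}\le C|E|^{1/2}\Big(\int_E\frac{dz}{\det\Sigma}\Big)^{1/2}\le C\sqrt w\,(L/a)^{m/2}.\qquad∎$$

### 4.3 The regret bound

Extend $g_0$ and $g_1$ to convex 1-Lipschitz functions on $\mathbb R^m$. Let $v_0$ be any convex function with Lipschitz constant $\lesssim1$. We apply Lemma 2 to
$$v=g_0+g_1+v_0$$
at the scales $a\in\mathcal A:=\{1,\frac12,\frac14,\dots\}\cap[1/N,1]$. Let $D_2$ denote the constant $\mathbb E_pD$.

**Lemma 3.** *For each $a\in\mathcal A$ there is a function $D_a$ on $\Xi$ such that*
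$$|D-D_a|\le Ca,\qquad \mathbb E_p(D-D_a)^2\lesssim aR+a^2/N.\tag{8}$$
*Moreover, $\Xi$ can be partitioned into relatively open simplices on each of which $D_a-D_{2a}$ is affine. Each simplex can be assigned to a box of $\mathcal B_a$ containing it, with $\lesssim1$ simplices assigned to each box.*

*Proof.* Let $I=\{j\in\mathbb Z:1/(2N)<2^j\le2U\}$. This set has $\lesssim1$ elements. Fix $B\in\mathcal B_a$. By (6), there is an affine function $A_B$ with $|D-A_B|\le Ca$ on $B$.

For $j\in I$, put $K_j=B\cap\{\pi>2^j\}$, and discard the sets of volume zero. Let $A_j$ be the least-squares affine approximation of $D$ on $K_j$. By Lemma 1(b),
$$e_j:=\int_{K_j}(D-A_j)^2\le Ca\int_{K_j}J.$$
Let $i\le j$. Then $K_j\subset K_i$, and $A_j-A_i$ is the orthogonal projection of $D-A_i$ onto the affine functions in $L^2(K_j)$. By (3),
$$\int_{K_i\cap K_j^+}(D-A_j)^2\le2e_i+C\int_{K_j}(A_j-A_i)^2\le Ce_i.$$

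For $\xi\in B$, take the largest $j$ with $\xi\in K_j^+$. Let $D^B(\xi)$ be $A_j(\xi)$ clipped to $[A_B(\xi)-Ca,A_B(\xi)+Ca]$. If there is no such $j$, put $D^B(\xi)=A_B(\xi)$. Clipping does not increase the distance to $D$, and $|D-D^B|\le Ca$.

At almost every point of $B$ where $2^i<\pi\le2^{i+1}$, with $i\in I$, the selected index satisfies $j\ge i$. Since $\sum_i2^i\mathbf 1_{K_i}\le2\pi$, we obtain
$$\int_B(D-D^B)^2\pi\le\frac{Ca^2|B|}N+C\sum_{i\le j}2^ie_i\lesssim\frac{a^2|B|}N+a\int_{B\cap\Xi}J\pi.$$
Order the boxes, and let $D_a(\xi)=D^B(\xi)$ for the first box $B$ containing $\xi$. Lemma 2(ii) and $p\le2\pi$ give (8).

Inside a box $B$, consider the set where $B$ is the first box, together with the affine pieces of $D_a$ and $D_{2a}$. By Lemma 2(ii), these are determined by $\lesssim1$ hyperplanes. The hyperplanes come from the facets of $\Xi$, of the boxes meeting $B$ and of their sets $K_j^+$, and from the clipping. Triangulating this arrangement gives $\lesssim1$ relatively open simplices. ∎

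Let $Q$ satisfy (5). If $Q$ has a density $q$, put $H(E)=\int_E(\sqrt q-\sqrt p)^2$. Otherwise put $H(E)=\infty$. Define
$$h_a=\sum_{B\in\mathcal B_a}\min\{1/N,\ H(B)\}.$$
Lemma 2(iii) always gives
$$ah_a\lesssim a^{1-m/2}/N.\tag{9}$$

**Proposition 2.** *Let $a_0\in\mathcal A$ and $\epsilon\ge1/N$. Suppose that $ah_a\lesssim\epsilon$ for all $a\in\mathcal A$ with $a\ge a_0$. Then*
$$|\mathbb E_QD_{a_0}-\mathbb E_pD_{a_0}|\lesssim\sqrt{\epsilon R}+\epsilon.$$
*If in addition $a_0\lesssim\epsilon$ and $\mathbb E_QD\le1/N$, then $R\lesssim\epsilon$.*

*Proof.* Fix $a\ge a_0$ and put $W=D_a-D_{2a}$. By (8), and by Lemma 1(c) when $a=1$,
$$|W|\le Ca,\qquad \mathbb E_pW^2\lesssim\sigma^2:=aR+a^2/N.$$
A relatively open simplex is an intersection of at most $2m+1$ half-spaces. Thus $E=\{\xi\in\Xi:W>t\}$ is a disjoint union of sets $S\in\mathcal S$, with $\lesssim1$ of them assigned to each box.

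For $S\subset B$, the quantity $(\sqrt{Q(S)}-\sqrt{P^\star(S)})^2$ is at most $4\kappa$ by (5). It is at most $H(B)$ by the triangle inequality in $L^2(S)$. The triangle inequality in $\ell^2$ then gives $(\sqrt{Q(E)}-\sqrt{P^\star(E)})^2\lesssim h_a$. Hence
$$|Q(E)-P^\star(E)|\lesssim\sqrt{h_aP^\star(E)}+h_a.$$
The same holds for $E=\{W<-t\}$. For $t>0$, Chebyshev's inequality gives $\sqrt{P^\star(E)}\lesssim\min\{1,\sigma/t\}$. Integrating over $0<t\le Ca$ and using $\sigma\ge a/\sqrt N$, we get
$$|\mathbb E_QW-\mathbb E_pW|\lesssim\sigma\sqrt{h_a}+ah_a\lesssim\sqrt{ah_aR}+ah_a+1/N.$$
There are $\lesssim1$ scales, and $D_2$ is constant. Summing proves the first claim.

Under the additional hypotheses, (8) gives
$$R\le\mathbb E_pD-\mathbb E_QD+1/N\lesssim\sqrt{\epsilon R}+\epsilon,$$
and therefore $R\lesssim\epsilon$. ∎

## 5 Worst-Case Examples

Both examples turn many separate estimation problems into one jointly convex program. Fix a nonzero smooth radial function $\chi:\mathbb R^m\to[0,1]$ supported in the open unit ball. For $|t|\le1$, put
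$$w(t,z)=\chi(z)(t-z_1).$$
In a direction $(s,y)$, the first derivative of $w$ is $\chi s+O(\|y\|)$ and the second is $O(|s|\|y\|+\|y\|^2)$. Since $|w|\le2\chi$, the second derivative of $w^2$ is at least
$$\chi^2s^2-C\chi|s|\|y\|-C\|y\|^2\ge-C'\|y\|^2.\tag{10}$$

Let $0<a\le1$, and let $g$ be smooth, convex and $C$-Lipschitz on $\Xi$. Let $z^1,\dots,z^k$ be invertible affine maps of $\mathbb R^m$ with Lipschitz constants at most $C/a$. Suppose that the ellipsoids $O_j=\{\|z^j\|\le1\}$ are disjoint subsets of $\Xi$, and that $g-ca\|z^j\|^2$ is convex on $O_j$. Define
$$f(x,\xi)=c_1\Big[g(\xi)+c_2a\sum_{j=1}^kw\big(x_j,z^j(\xi)\big)^2\Big],\qquad \mathcal X=[-1,1]^k.\tag{11}$$
By (10), this cost is jointly convex when $c_2$ is small. When $c_1$ is also small, it satisfies A2, and it satisfies A3 in the maximum norm with $\Lambda=2$. Unused variables may be added.

The objective is a separable quadratic. Its regret is
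$$R(x)=c_1c_2a\sum_j\mu_j(x_j-x_j^\star)^2,\qquad \mu_j=\mathbb E_{p^\star}\chi(z^j)^2,\qquad x_j^\star=\frac{\mathbb E_{p^\star}[\chi(z^j)^2z_1^j]}{\mu_j}.$$

We use Assouad's lemma [24, Section 2.7.2] in the following form. Let $p_\sigma$, $\sigma\in\{-1,1\}^k$, be densities under which every $\mu_j\ge\mu$. Suppose that $x_j^\star$ depends only on $\sigma_j$ and that its two values differ by at least $d$. Suppose also that changing one sign changes the law of the sample by at most $1/2$ in total variation. Then every rule satisfies
$$\max_\sigma\mathbb E\,R(\hat x)\ge c\,a\,k\,\mu\,d^2.\tag{12}$$

### 5.1 Perturbations in the interior

Let $1\le k\le N$. Place $k$ disjoint balls of radius $h=ck^{-1/m}$, with centers $\xi_j$, in $[1/4,3/4]^m$. In (11), take $g=\|\xi\|^2$, $a=h^2$ and $z^j=(\xi-\xi_j)/h$.

Let $p_0$ be the density proportional to $4m-\|\xi\|^2$ on $\Xi$. It is strongly concave there and has values in $[3/4,4/3]$. For a small constant $c_3$, set
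$$p_\sigma=p_0+\eta\sum_j\sigma_j\,z_1^j\,\chi(z^j)^2,\qquad \eta=c_3\sqrt{k/N}.$$
These are densities with values in $[1/2,2]$, so they belong to $\mathcal P$. By symmetry, $\mu_j$ does not depend on $\sigma$, and $\mu_j\ge c/k$. The two values of $x_j^\star$ differ by at least $c\eta$. Neighboring densities have squared Hellinger distance at most $C\eta^2/k\le1/(4N)$. Thus (12) gives the lower bound
$$c\,k^{1-2/m}/N.$$

For $m\le2$ we take $k=1$ in all the statements below. Suppose now that $m\ge3$.

The band $p_0\pm\eta$ contains every $p_\sigma$ and has width at most $C\eta^2\le k/N$. Taking $k=\lfloor\min\{n,N\delta\}\rfloor$ proves Theorem 4(b).

If $k\le N^{m/(m+4)}$, the Hessian of the perturbation has norm at most $C\eta/h^2\le Cc_3$. For small $c_3$, each $p_\sigma$ is then concave on $\Xi$ and hence log-concave. This proves the second statement of Theorem 3. Taking $k=\lfloor N^{m/(m+4)}\rfloor$ gives $cN^{-6/(m+4)}$, which proves the first statement for $m\le5$.

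For Theorem 1(c), take $k=\min\{n,N\}$. By symmetry, $x_j^\star=0$. Fix $j$, and define the following sums over the sample:
$$Y=\sum\chi(z^j)^4(z^j_1)^2,\qquad Z=\sum\chi(z^j)^2\ge Y.$$
When $Z>0$, SAA returns $\hat x_j=Z^{-1}\sum\chi(z^j)^2z^j_1$. Conditionally on everything else, the signs of $z^j_1$ at the sample points in $O_j$ are independent and symmetric. With the convention $0/0=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\hat x_j^2\ge\mathbb E\frac Y{Z^2}\ge\frac{(\mathbb EY)^2}{\mathbb EZ^3}\ge\frac{ck}N.$$
Here we used $\mathbb EY\ge cN/k$ and $\mathbb EZ^3\le C(N/k)^3$. Summing over $j$ proves Theorem 1(c).

This example also applies to type-1 Wasserstein DRO without a support constraint. Extend $g$ to a convex Lipschitz function on $\mathbb R^m$. The Lipschitz modulus of the convex function $f(x,\cdot)$ is determined at infinity, so it does not depend on $x$. The Wasserstein objective equals the sample average plus the radius times this modulus [20, Theorem 6.3]. Its solutions are therefore those of SAA, for every radius.

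### 5.2 Perturbations of the support

It remains to prove the first statement of Theorem 3 for $m\ge6$. We use uniform distributions on a ball with caps removed, as in [14].

Let $o$ be the center of $\Xi$, let $K$ be the ball of radius $1/2$ about $o$, and let $a=c_4N^{-2/(m+1)}$ with $c_4$ small. There are $k\ge ca^{-(m-1)/2}$ unit vectors $e_j$ for which the caps $\{\xi\in K:e_j^\top(\xi-o)\ge1/2-4a\}$ are disjoint. Define $z^j=(z_1,z')$ by
$$\xi=o+(\tfrac12-3a+az_1)e_j+\sqrt a\,z',\qquad z'\in e_j^\perp.$$
Then $O_j$ lies in the $j$th cap. Take
$$g=\sqrt{a^2+s^2}+2s,\qquad s=\|\xi-o\|^2-\tfrac14.$$
This function is convex and $C$-Lipschitz on $\Xi$. On $O_j$ we have $|s|\le4a$ and $\|\nabla s-e_j\|\le C\sqrt a$. Hence
$$y^\top\nabla^2g\,y\ge\frac ca(\nabla s^\top y)^2+2\|y\|^2\ge c'\Big(\frac{(e_j^\top y)^2}a+\|y\|^2\Big).$$
The conditions for (11) are therefore met.

Let $p_\sigma$ be uniform on the convex set obtained from $K$ by deleting $\{z_1^j>0\}$ whenever $\sigma_j=1$. This set contains a ball of radius $1/4$, so $p_\sigma\in\mathcal P_{LC}$ when $U$ is large enough. We have $\mu_j\ge ca^{(m+1)/2}$. The value $x_j^\star$ is zero when $\sigma_j=-1$ and is a fixed negative constant when $\sigma_j=1$. Neighboring densities differ by at most $Ca^{(m+1)/2}\le1/(2N)$ in total variation. By (12), every rule has worst-case regret at least $ca^2=c'N^{-4/(m+1)}$. This completes the proof of Theorem 3.

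The costs (11) can be approximated uniformly by maxima of finitely many tangent planes, without increasing their Lipschitz constants. The lower bounds in Theorems 3 and 4(b) therefore also hold among two-stage linear programs.

## 6 Conclusions

For jointly convex Lipschitz costs and bounded densities on a cube, we have determined, up to logarithms, how much log-concavity can reduce the worst-case regret. We have done the same for confidence bands around nearly unimodal densities, and for unimodality when $m\le2$ or $m\ge7$. The exact exponent for unimodal densities with $3\le m\le6$ remains open.

Our results are statistical. We have not optimized the constants or the powers of the logarithm, and we give no efficient algorithm for the constraints (4). The regret proofs apply to any nonempty subset of $\mathcal D^{SR}$ or $\mathcal D^{CB}$. One feasible density therefore suffices to attain the stated rates for every admissible program.

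## Appendix

We work on $\mathcal E$ and use the notation of Section 4. If $x=\hat x$ solves (2), choose $Q\in\mathcal D$ within $1/N$ of the worst case for $x^\star$. Then $\mathbb E_QD\le1/N$, and $Q$ satisfies (5).

Apply Proposition 2 with $a_0=\min\mathcal A\le2/N$. To prove $R\lesssim\epsilon$ for some $\epsilon\ge1/N$, it suffices to find $v_0$ such that
$$ah_a\lesssim\epsilon\quad\text{for all }a\in\mathcal A.\tag{13}$$
The function $v_0$ may depend on $Q$, because Proposition 2 is deterministic.

For $m\le2$, (9) gives (13) with $\epsilon=1/N$. This proves all the upper bounds in that case. From now on $m\ge3$. Since $R\le2\sqrt m$, we may also assume that $N$ exceeds a large constant.

### Proof of Theorem 1(a) and (b)

Take $v_0=0$ and $Q=P_N$. For (a), choose $a_0\in\mathcal A$ within a factor two of $N^{-2/m}$. By (9), Proposition 2 applies with $\epsilon=N^{-2/m}$.

For (b), we may assume that $n<N$. Choose $a_0$ within a factor two of $n^{-2/m}$ and put $\epsilon=n^\gamma/N$. Take a $1/N$-net of $\mathcal X$, in the norm of A3, with at most $(3N\Lambda)^n$ points. For each net point $x$, the function $D-D_{a_0}$ is nonrandom. By (8), Bernstein's inequality and a union bound, with probability at least $1-\alpha$ all net points satisfy
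$$|(\mathbb E_{P_N}-\mathbb E_p)(D-D_{a_0})|\lesssim\sqrt{\frac nN\Big(a_0R+\frac{a_0^2}N\Big)}+\frac{a_0n}N\lesssim\sqrt{\epsilon R}+\epsilon.$$
By (9) and Proposition 2, the same bound holds for $D_{a_0}$. At the net point nearest to $\hat x$, we have $\mathbb E_{P_N}D\le1/N$. Hence $R(x)\lesssim\epsilon$ at that point, and $R(\hat x)\le R(x)+1/N$. ∎

### Proof of Theorem 2

We first construct convex functions that make the boxes thin near a given convex surface. For a nonempty convex set $K\subset\Xi$, let
$$s_K(\xi)=\max_{\|e\|=1}\Big\{e^\top\xi-\sup_{\zeta\in K}e^\top\zeta\Big\}.$$
This signed distance is convex and 1-Lipschitz, and $|s_K|$ is the distance to $\partial K$. Convex surfaces have bounded area inside a fixed cube. The coarea formula therefore gives
$$\big|\{\xi\in[-1,2]^m:|s_K(\xi)|\le r\}\big|\le Cr.\tag{14}$$

Let $\varphi$ be the continuously differentiable convex function that vanishes for $t\le-3\sqrt m$, satisfies $\varphi''(t)=1/(|t|+1/N)$ for $|t|<3\sqrt m$, and is affine afterwards. It is nondecreasing, and $\varphi'\lesssim1$. Thus $v_K=\varphi\circ s_K$ is convex with Lipschitz constant $\lesssim1$.

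We claim that every box $B\subset[-1,2]^m$ satisfies
$$\max_B|s_K|\le2\min_B|s_K|+8\,\omega_B(v_K)+1/N.\tag{15}$$
Let $z$ be the center of $B$ and put $M=\max_B|s_K|+1/N$. On the range of $s_K$ over $B$ we have $\varphi''\ge1/M$. Expanding $\varphi$ at $s_K(z)$ and summing over the vertices gives
$$\omega_B(v_K)\ge\varphi'(s_K(z))\,\omega_B(s_K)+\frac{(\max_Bs_K-s_K(z))^2}{2M}.$$
The first term is nonnegative. Convexity and the symmetry of $B$ give $\operatorname{osc}_Bs_K\le2(\max_Bs_K-s_K(z))$. Hence
$$\operatorname{osc}_Bs_K\le\sqrt{8M\omega_B(v_K)}\le M/2+4\,\omega_B(v_K),$$
which implies (15).

**Part (a).** Here $p$ and $q$ are log-concave and bounded by $U$.

*Step 1: counting boxes near the level sets.* Let $\mathcal K$ consist of the nonempty sets $\{p>2^j\}$ and $\{q>2^j\}$ for $j\in I$, with $I$ as in Lemma 3. Put
$$v_0=\sum_{K\in\mathcal K}v_K,\qquad d(\xi)=\min_{K\in\mathcal K}|s_K(\xi)|.$$
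By (15) and Lemma 2(i), there is a constant $C_0$ such that every box at a scale $a\ge1/N$ satisfies
$$\max_Bd\le2\min_Bd+C_0a.\tag{16}$$
By (14), the boxes meeting $\{d\le2r\}$ have a union of volume $\lesssim r+a$. Lemma 2(iii) gives
$$\#\{B\in\mathcal B_a:\ B\text{ meets }\{d\le2r\}\}\lesssim a^{-m/2}(r+a)^{1/2}.\tag{17}$$
These conclusions also hold for a cover built from $v_0$ plus any other convex function with Lipschitz constant $\lesssim1$.

*Step 2: the Hellinger distance in one layer.* Let $r_0=N^{-2/(m+1)}$. For $r\in\{r_0,2r_0,4r_0,\dots\}$ with $r\le\sqrt m$, define
$$Z_r=\{\xi\in\Xi:r<d(\xi)\le2r\},\qquad b=b_r=c_5(r^3/N^2)^{1/(m+4)}.$$
Then $c_5r_0\le b\le c_5r$. Choose $c_5$ so small that $b\le1$ and $C_0b\le r/2$. For large $N$ we also have $b\ge1/N$. We show that
$$H(Z_r)\lesssim b^2/r.\tag{18}$$

Let $V=-\log p$ and $V_r(\xi)=\inf_\zeta\{V(\zeta)+3\|\xi-\zeta\|/r\}$. Define $\widetilde V_r$ from $q$ in the same way. These functions are finite, convex and $(3/r)$-Lipschitz. Apply Lemma 2 at scale $b$ to $v_0+rV_r+r\widetilde V_r$. Let $B$ be a box of this auxiliary cover that meets $Z_r$.

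By (16), $d\ge r/4$ on $B$. The open $r/4$-neighborhood of $B$ therefore meets no boundary of a set in $\mathcal K$. On this neighborhood, each of $p$ and $q$ is either at most $1/N$, or is positive and varies by a factor of at most two.

If $p$ or $q$ is at most $1/N$ there, then (5) gives $H(B)\le P^\star(B)+Q(B)\lesssim1/N$.

Otherwise, the subgradients of $V$ on $B$ have norm at most $4\log2/r<3/r$. Thus $V=V_r$ on $B$, and the same holds for $q$. By (6), $\log(q/p)$ is within $\theta=Cb/r$ of an affine function $A$ on $B$. Let $M=\max_B|\log(q/p)|$. On $B$ we have
$$(\sqrt q-\sqrt p)^2\le\min\{1,M^2\}(p+q).$$
If $M\le8\theta$, this gives $H(B)\le C(b/r)^2|B|$.

Suppose that $M>8\theta$. Exchanging $p$ and $q$ if necessary, assume that $\max_B|A|=\max_BA$. Shrink $B$ by the factor $1/4$ toward a vertex maximizing $A$, and call the resulting box $S$. On $S$ we have $A\ge\frac12\max_BA$, and hence $\log(q/p)\ge M/4$. Therefore
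$$\sqrt{Q(S)}-\sqrt{P^\star(S)}\ge(1-e^{-M/8})\sqrt{Q(S)}.$$
By (5), $\min\{1,M^2\}Q(S)\lesssim1/N$. Both densities vary by a factor of at most two on $B$, so $P^\star(B)+Q(B)\le CQ(S)$. Hence $H(B)\lesssim1/N$.

In every case $H(B)\lesssim1/N+(b/r)^2|B|$. We sum over the boxes meeting $Z_r$, using Step 1 and Lemma 2(ii). This gives
$$H(Z_r)\lesssim b^{-m/2}r^{1/2}/N+b^2/r.$$
The two terms have the same order by the choice of $b$. This proves (18).

*Step 3: summing over the layers.* Return to the cover $\mathcal B_a$ built from $g_0+g_1+v_0$. The function $t\mapsto\min\{1/N,t\}$ is subadditive. By (17), (18) and Lemma 2(ii), the layer $Z_r$ contributes to $ah_a$ an amount
$$\lesssim\min\big\{a^{1-m/2}(r+a)^{1/2}/N,\ \ a\,b_r^2/r\big\}.$$
For $m\ge3$, the first expression is nonincreasing in $a$ and the second is increasing. Comparing both with their values at $a=b_r$, we bound the minimum by
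$$Cb_r^3/r\le CN^{-6/(m+4)}\,r^{(5-m)/(m+4)}\le C\big(N^{-6/(m+4)}+N^{-4/(m+1)}\big).$$
The last step uses $r_0\le r\le\sqrt m$.

The remaining set $\Xi\cap\{d\le r_0\}$ has $H\lesssim r_0$ by (14). It therefore obeys the same bounds as $Z_{r_0}$. There are $\lesssim1$ layers, so (13) holds with $\epsilon=N^{-\beta_{LC}}$.

**Part (b).** Now $p$ and $q$ are unimodal and bounded by $U$. Put $K_t=\{\sqrt p>t\}$, $\widetilde K_t=\{\sqrt q>t\}$ and
$$v_0=\int_0^{\sqrt U}\big(v_{K_t}+v_{\widetilde K_t}\big)\,dt,$$
where empty sets contribute zero. For $0<\eta\le\sqrt U$, define
$$E_\eta=\{|\sqrt q-\sqrt p|>\eta\},\qquad w_\eta=(N\eta^2)^{-2/(m+1)}.$$

*Step 1: the volume of $E_\eta$.* We use the following bound on the wet part of a convex body [2]. If $K$ is convex and $|K|\le1$, the union of all caps of $K$ of volume at most $w$ has volume at most $Cw^{2/(m+1)}$. Here a cap is the intersection of $K$ with a closed half-space.

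By separation, each point of $\widetilde K_{t+\eta/2}\setminus K_t$ lies in a cap $G$ of $\widetilde K_{t+\eta/2}$ with $|G\cap K_t|=0$. If $|G|>0$, the box $G^-\subset G$ satisfies
$$\sqrt{Q(G^-)}-\sqrt{P^\star(G^-)}\ge\tfrac\eta2\sqrt{|G^-|}.$$
By (5), $|G|\lesssim1/(N\eta^2)$. Hence $|\widetilde K_{t+\eta/2}\setminus K_t|\lesssim w_\eta$.

The set $\{\sqrt q-\sqrt p>\eta\}$ is covered by at most $C/\eta$ of these differences, with $t\in\{0,\eta/2,\eta,\dots\}$. By symmetry,
$$|E_\eta|\lesssim w_\eta/\eta.$$
For $m\ge3$ it follows that
$$H(\Xi\setminus E_\eta)\le\int_0^\eta2t\,|E_t|\,dt\lesssim\eta w_\eta+1/N,\tag{19}$$
where we use $|E_t|\le1$ for $t\le N^{-1/2}$.

*Step 2: the boxes meeting $E_\eta$.* Suppose that $B\in\mathcal B_a$ and $\operatorname{osc}_B\sqrt p>\eta/4$. Then $B$ meets $\partial K_t$ for all $t$ in an interval of length $\eta/4$. By Lemma 2(i),
$$\int\omega_B(v_{K_t})\,dt\le Ca.$$
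Markov's inequality and (15) show that $|s_{K_t}|\le Ca/\eta$ throughout $B$ for a set of levels $t$ of measure at least $\eta/8$. By Fubini's theorem and (14), the union of all such boxes has volume at most $Ca/\eta^2$. The same argument applies to $q$.

Every other box meeting $E_\eta$ lies inside $E_{\eta/2}$. Lemma 2(ii) and (iii), together with (19), now give
$$h_a\lesssim\frac{a^{-m/2}}N\Big(\frac a{\eta^2}+\frac{w_\eta}\eta\Big)^{1/2}+\eta w_\eta+\frac1N.\tag{20}$$

*Step 3: choosing $\eta$.* Suppose first that $a\le N^{-2/(m+1)}$. The set $E_{\sqrt U}$ is empty, so (19) gives $h_a\lesssim N^{-2/(m+1)}$. Thus $ah_a\lesssim N^{-4/(m+1)}\le N^{-\beta_{UM}}$.

For larger $a$, take $\eta=N^{-1/2}a^{-(m+1)/4}\le1$, so that $w_\eta=a$. Then (20) gives $h_a\lesssim\eta a+1/N$, and hence
$$ah_a\lesssim N^{-1/2}a^{(7-m)/4}+1/N.$$
If $m\ge7$, this is $\lesssim N^{-4/(m+1)}$. If $3\le m\le6$, it is $\lesssim N^{-5/(m+3)}$ for $a\le N^{-2/(m+3)}$, and (9) gives the same bound for the remaining scales. Thus (13) holds with $\epsilon=N^{-\beta_{UM}}$. ∎

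### Proof of Theorem 4(a)

Take $v_0=0$. Both $p$ and $q$ lie in the band, so $H(\Xi)\le\delta$. By Lemma 2,
$$h_a\le C\min\{a^{-m/2}/N,\ \delta\}\le C\big(a^{-m/2}/N\big)^{2/m}\delta^{1-2/m}.$$
Therefore $ah_a\le C(N\delta)^{1-2/m}/N$, which is (13). ∎
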